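# BOOTSTRAP BANDWIDTHS FOR KERNEL QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A kernel quantile estimator improves on the sample quantile only in the second term of its mean square error. A long-standing way of choosing its bandwidth is to minimize a bootstrap estimate of mean square error, centred at the sample quantile. This paper asks which bandwidth that rule chooses. We consider symmetric unimodal kernels with exponentially decreasing tails and distributions with four moments. The resample size $m$ is at least a power of the sample size $n$, and the search is over $[0,m^{-1/4}]$.

Suppose that the quantile function is smooth, with nonzero first and second derivatives at the point of interest. The optimal bandwidth is then of order $n^{-1/3}$. We show that the ordinary bootstrap chooses instead a random multiple of the Harrell-Davis bandwidth, which is of order $n^{-1/2}$. The limit law of the multiple depends only on the kernel, and its tail index is the persistence exponent of a Gaussian process. Taking smaller resamples and rescaling gives a consistent bandwidth if and only if $m=o(n^{6/7})$.

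We also study the resulting estimator. For compactly supported kernels, polynomially many resamples and $m=[n^a]$, it achieves the whole of the optimal second-order gain when $2/3<a<6/7$ and none of it when $6/7<a\le 1$. At the median of the double exponential distribution, the ordinary bootstrap makes the estimator worse than the sample median in large samples, and we find the exact exponent of the loss.

**KEY WORDS:** Deficiency; $L$-estimators; $m$ out of $n$ bootstrap; Persistence exponent; Smoothing parameter.

## 1. BOOTSTRAP BANDWIDTH SELECTORS

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a random sample from a distribution $F$ with density $f$ and quantile function $Q$. Fix $0<p<1$, and put $q=1-p$, $\xi_p=Q(p)$ and $SQ_p=X_{([np]+1)}$. Let $Q_n(t)=X_{(\lceil nt\rceil)}$, extended by $X_{(1)}$ for $t\le0$ and by $X_{(n)}$ for $t>1$. For a symmetric density $K$, with $K_h=h^{-1}K(\cdot/h)$, the kernel quantile estimator of Parzen (1979) is

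$$KQ_p(h)=\int K_h(t-p)\,Q_n(t)\,dt .$$

We define $KQ_p(0)$ by continuity.

Write $\mu_j=\int|u|^jK(u)\,du$ and

$$\psi_K=\tfrac12\iint|u-v|K(u)K(v)\,du\,dv,\qquad \kappa=\frac{\mu_2Q''(p)}{2Q'(p)}.$$

Building on Falk (1984), Sheather and Marron (1990) showed that

$$MSE\{KQ_p(h)\}=[Q'(p)]^2\{pq/n-\psi_Kh/n+\kappa^2h^4\}$$

up to smaller terms. When $\kappa\ne0$ the best bandwidth reduces the mean square error by about $\Gamma[Q'(p)]^2n^{-4/3}$, where

$$h_{opt}=\{\psi_K/(4\kappa^2n)\}^{1/3},\qquad \Gamma=\tfrac34\psi_K^{4/3}(4\kappa^2)^{-1/3}.$$

They also showed that the estimator of Harrell and Davis (1982) is essentially a Gaussian kernel estimator with the smaller bandwidth $(pq/n)^{1/2}$.

Yang (1985) chose $h$ by the bootstrap, and Padgett and Thombs (1986) carried his method over to censored data. Draw $B$ resamples of size $m$ by sampling ranks with replacement, and let $KQ_p^{*j}(h)$ be the estimator computed from the $j$th of them. The criterion is

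$$\hat M(h)=B^{-1}\sum_{j=1}^B\{KQ_p^{*j}(h)-SQ_p\}^2,$$

where $B=\infty$ stands for the exact bootstrap expectation. Let $\hat h_m$ be the smallest minimizer of $\hat M$ on $[0,m^{-1/4}]$. This is the range in which squared bias does not exceed the order of the variance. The selected bandwidth is

$$\hat h=(m/n)^{1/3}\hat h_m .$$

Yang's rule is the case $m=n$, with his grid replaced by an interval. The use of smaller resamples followed by rescaling is due to Hall (1990).

Sheather and Marron preferred a plug-in rule, on the grounds that the bootstrap is expensive and needs a preliminary estimate of $\xi_p$. Cheng and Sun (2006) compared further selectors by simulation. To our knowledge the large-sample behaviour of $\hat h$ has not been studied. Léger and Romano (1990) gave first-order theory for the bootstrap choice of tuning parameters, but here the bandwidth has no first-order effect. Goh (2007) used smaller resamples in a second-order problem concerning density-weighted averages. Hall and Marron (1991) studied the spurious minima that noise produces in density cross-validation.

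The closest earlier result is that of Hall and Martin (1988), who showed that the bootstrap variance of $SQ_p$ has an asymptotically normal relative error of order $n^{-1/4}$. This exceeds the relative gain from smoothing, which is of order $n^{-1/3}$. It does not settle the question, since an error common to all $h$ would leave the minimizer unchanged. In this paper we obtain the error as a process in $h$ (Section 2). From it we derive the law of $\hat h$ (Section 3) and the mean square error of $KQ_p(\hat h)$ (Section 4).

## 2. ASYMPTOTIC PROPERTIES OF THE BOOTSTRAP CRITERION

The following assumptions hold throughout. The kernel $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, whose tails decrease at least exponentially. The distribution $F$ has a finite fourth moment. For some $\eta>0$ we have $n^\eta\le m\le n$, and either $B=\infty$ or $m\le B\le n^{1/\eta}$.

We consider two situations.

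(S) $Q''$ exists and is Lipschitz near $p$, $Q'(p)>0$ and $Q''(p)\neq0$. Here we put $\psi=\psi_K$.

(D) $F$ is double exponential and $p=\frac12$. Here we put $\kappa=0$ and $\psi=\psi_K-\mu_1$, which is negative by the triangle inequality.

Together these cover every distribution and quantile in the simulations of Sheather and Marron (1990), apart from the normal median.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $A\prec b$, or $A=O_\prec(b)$, if for every $\varepsilon>0$ the bound $|A|\le n^\varepsilon b$ holds w.o.p., simultaneously for all values of any arguments.

Let $W$ be a two-sided Brownian motion and $\phi$ the standard normal density. For $c\ge0$ define

$$Y(c)=\iint z\,W(cu+z)\,K(u)\phi(z)\,du\,dz=\int(K_c*\phi)\,dW, \tag{2.1}$$

where $K_0*\phi=\phi$. Put

$$\sigma=(pq/m)^{1/2},\qquad \tau=2\sigma^{3/2}n^{-1/2}.$$

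All proofs are in the Appendix.

*Theorem 1.* Suppose that (S) or (D) holds. For each $n$, the sample and $W$ can be constructed on one probability space so that, for $0\le h\le m^{-1/4}$,

$$\frac{\hat M(h)}{[Q'(p)]^2}=\sigma^2-\frac{\psi h}{m}+\tau Y\Big(\frac h\sigma\Big)+\Big\{\kappa h^2+O_\prec\Big(h^3+\frac1m+\sqrt{\frac{h+\sigma}{n}}\Big)\Big\}^2+O_\prec(m^{-3/2}).$$

The case $h=0$, $m=n$ corresponds to the result of Hall and Martin. The noise $\tau Y(h/\sigma)$ varies on the scale $\sigma$ and dies away beyond it. It therefore creates a minimum of its own, which competes with the one we wish to find.

*Lemma 1.* Almost surely $Y(c)\to0$ as $c\to\infty$, and $Y$ has a unique minimizer $C\in[0,\infty)$. The depth $\Lambda=-Y(C)$ is positive and has a continuous distribution, with $0<P(\Lambda<d)<1$ for $0<d<\infty$.

The law of $(C,\Lambda)$ depends only on $K$.

## 3. THE SELECTED BANDWIDTH

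Under (S) the two minima have depths $\tau\Lambda$ and $\Gamma m^{-4/3}$. These are of the same order when $m$ is of order $n^{6/7}$.

*Theorem 2.* Suppose that (S) holds and that $m/n^{6/7}\to\lambda\in[0,\infty]$. Let

$$d=\Gamma\big/\{2(pq)^{3/4}\lambda^{7/12}\}\in[0,\infty].$$

Then $\hat h/h_{opt}$ converges in distribution to a variable which equals 1 with probability $P(\Lambda<d)$ and equals 0 otherwise. If $\lambda=\infty$, then $\hat h_m/\sigma\to C$ in distribution.

*Corollary 1.* Suppose that (S) holds.

(i) $\hat h/h_{opt}\to1$ in probability if and only if $m=o(n^{6/7})$.

(ii) If $m=n$, then $\hat h/(pq/n)^{1/2}\to C$ in distribution.

(iii) Let $m=n$ and restrict the search to $[h_-,n^{-1/4}]$, where $n^{1/2}h_-\to\infty$ and $h_-\le n^{-1/3-\varepsilon}$ for some $\varepsilon>0$. Then the minimizer is $O_p(h_-)$.

Thus the usual condition $m=o(n)$ is not enough. The ordinary bootstrap returns the Harrell-Davis bandwidth multiplied by a random factor, whose limit law carries no information about $F$. Part (iii) shows that excluding the smallest bandwidths merely moves the choice to the order of the new lower endpoint.

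The mean square error of $KQ_p(\hat h)$ depends on the rare samples for which $\hat h$ is much larger than $n^{-1/2}$. These arise when $Y$ avoids negative values over a long range. Let $\zeta$ be a centred stationary Gaussian process with covariance

$$E\,\zeta(0)\zeta(s)=e^{-s/2}\int K(u)K(e^{-s}u)\,du,\qquad s\ge0.$$

Its *persistence exponent* is

$$\theta=-\lim_{T\to\infty}T^{-1}\log P(\zeta\ge0\text{ on }[0,T]).$$

*Lemma 2.* The limit exists and $0<\theta\le\frac12$. Moreover, $P(C>x)=x^{-\theta+o(1)}$ as $x\to\infty$, and $P(\Lambda\le d)=d^{2\theta+o(1)}$ as $d\to0$.

In particular $C$ has infinite mean. For several kernels $\theta$ is a known constant, as the following table shows. See Aurzada and Simon (2015) for a survey of such exponents.

| Kernel | Process underlying $\zeta$ | $\theta$ |
|---|---|---|
| Rectangular | Brownian motion | $1/2$ |
| Triangular | Integrated Brownian motion | $1/4$ |
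| Double exponential | Correlation $\operatorname{sech}(s/2)$ | $3/16$ |
| Gaussian | Heat equation on the line, started from white noise | about $0.24$ |

For the second value see Sinai (1992). For the third see Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022). The last is numerical, being twice the diffusion exponent quoted by Poplavskyi and Schehr.

*Theorem 3.* Suppose that (S) or (D) holds and that $m=n$. Then for $0<\beta<1/6$,

$$P(\hat h>n^{-1/2+\beta})=n^{-\theta\beta+o(1)}.$$

Furthermore,

$$E\{KQ_p(\hat h)-SQ_p\}^2=n^{-4/3-\theta/6+o(1)}.$$

Sheather and Marron call two estimators asymptotically equivalent if their mean square difference is $o(n^{-4/3})$. In this sense, the kernel estimator tuned by the ordinary bootstrap is equivalent to the sample quantile.

## 4. MEAN SQUARE ERROR OF THE RESULTING ESTIMATOR

Equivalence in this sense does not itself imply that mean square errors agree to order $n^{-4/3}$. The Cauchy-Schwarz inequality bounds the cross term only by $o(n^{-7/6})$. The next lemma gives a better bound, using the location invariance of the selector.

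*Lemma 3.* Suppose that (S) holds and that $n^{-1/3}\le b\to0$. Let $g$, with $|g|\le1$, be a function of the differences between those $X_{(i)}$ for which $|i/n-p|\le b$, and of variables independent of the sample. Then

$$|E\{g\,(SQ_p-\xi_p)\}|\le n^{o(1)}(b/n)^{1/2}E|g|+O(n^{-2}).$$

*Theorem 4.* Suppose that (S) holds, $K$ is compactly supported, $B$ is finite and $m=[n^a]$. Then

$$\frac{MSE(SQ_p)-MSE\{KQ_p(\hat h)\}}{[Q'(p)]^2\,n^{-4/3}}\;\longrightarrow\;\begin{cases}\Gamma,&2/3<a<6/7,\\[2pt] 0,&6/7<a\le1.\end{cases}$$

For example, $m=[n^{3/4}]$ with $B=n$ attains the gain of the unknown bandwidth $h_{opt}$, without any estimate of $Q'$ or $Q''$. The ordinary bootstrap, on the other hand, can do actual harm.

*Theorem 5.* Suppose that (D) holds and that $m=n$. Then

$$MSE\{KQ_{0.5}(\hat h)\}-MSE(SQ_{0.5})=n^{-4/3-\theta/6+o(1)}.$$

In particular, the difference is positive for all large $n$.

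The loss corresponds to discarding $n^{2/3-\theta/6+o(1)}$ observations. The exponent is $7/12$ for the rectangular kernel and $5/8$ for the triangular. A nonrandom bandwidth of order $n^{-1/2}$ costs at most $O(n^{1/2})$ observations, so the loss comes from the rare large bandwidths of Theorem 3.

These results are asymptotic. The factor $n^{-\theta/6}$ decreases very slowly, and the failure may be hard to see in samples of size 50 or 100. We have not determined the sign of the remaining $o(n^{-4/3})$ difference in Theorem 4 when $a=1$. Nor have we treated the centre of a smooth symmetric distribution.

## APPENDIX

By equivariance we take $\xi_p=0$ and $Q'(p)=1$. Each estimator is bounded by $\max|X_i|$, whose fourth moment is $O(n)$. The complement of an event holding w.o.p. can therefore be ignored in first and second moments.

Write $Q_n=Q\circ U_n$, where $U_n$ is a uniform sample quantile function. By Theorem 1 of Csörgő and Révész (1978), there is a construction with a Brownian motion $W_0$ such that

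$$U_n(t)-t-n^{-1/2}\{W_0(t)-tW_0(1)\}\prec n^{-1},\qquad 0<t<1.$$

Extend $W_0$ to the whole line, and put

$$W(x)=\sigma^{-1/2}\{W_0(p+\sigma x)-W_0(p)\},\qquad w=(\sigma/n)^{1/2},\qquad R=Q_n-Q .$$

Since $Q'$ is Lipschitz near $p$, we have $R(t)=n^{-1/2}Q'(t)\{W_0(t)-tW_0(1)\}+O_\prec(n^{-1})$ there. Also $W_0(s)-W_0(t)\prec(|s-t|+n^{-1})^{1/2}$. Hence, for $s$ and $t$ near $p$,

$$R(s)-R(t)=n^{-1/2}\big\{W_0(s)-W_0(t)+O_\prec(|s-t|+|t-p|\,|s-t|^{1/2}+n^{-1/2})\big\}. \tag{A.1}$$

In particular, spacings near $\xi_p$ are $O_\prec(n^{-1})$, and

$$Q_n(t)-SQ_p-(t-p)\prec(t-p)^2+(|t-p|/n)^{1/2}+n^{-1}. \tag{A.2}$$

Let $F_n$ be the empirical distribution function. At $t=F_n(0)$ we have $t-p\prec n^{-1/2}$ and $Q_n(t)\prec n^{-1}$. Thus (A.2) gives the representation of Bahadur (1966) in the form

$$SQ_p=p-F_n(0)+O_\prec(n^{-3/4}). \tag{A.3}$$

**Proof of Theorem 1.** First let $B=\infty$. A resample has quantile function $Q_n\circ V$, where $V$ is the quantile function of an independent uniform sample of size $m$. Thus $KQ_p^*(h)=L_1+L_2$, with

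$$L_1=\int K_h(t-p)Q(V(t))\,dt,\qquad L_2=\int K_h(t-p)R(V(t))\,dt .$$

Stars denote moments over $V$.

We may restrict attention to $|t-p|\le h\log^2n$ and $|V(t)-t|\le\sigma\log n$. The omitted kernel mass is $O(n^{-k})$ for every $k$. So is the omitted resampling probability, by the Dvoretzky-Kiefer-Wolfowitz inequality. The fourth moment bound then makes their effect $O_\prec(n^{-k})$. In the retained range $t-p\prec\sigma^{1/2}$.

We have $E^*V(t)=t+O(m^{-1})$ and $\operatorname{Cov}^*\{V(s),V(t)\}=(s\wedge t-st)/m+O(m^{-2})$. Linearizing $Q$ at $t$ leaves a remainder of $L^2$ norm $O(m^{-1})$. It follows that

$$\begin{aligned}E^*L_1&=\kappa h^2+O(h^3+m^{-1}),\\ \operatorname{Var}^*L_1&=m^{-1}\iint K_h(s-p)K_h(t-p)Q'(s)Q'(t)(s\wedge t-st)\,ds\,dt+O(m^{-3/2})\\&=\sigma^2-\psi h/m+O(m^{-3/2}).\end{aligned} \tag{A.4}$$

For the last line put $s=p+hu$ and $t=p+hv$, so that

$$s\wedge t-st=pq+h(u\wedge v)-ph(u+v)-h^2uv .$$

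Then use $Q'(s)=1+Q''(p)hu+O(h^2u^2)$ under (S), and $Q'(s)=1+2h|u|+O(h^2u^2)$ under (D).

By (A.1), $E^*L_2-SQ_p\prec\{(h+\sigma)/n\}^{1/2}$. Together with (A.4), this gives the bias term in braces.

Put $\Delta_t=R(V(t))-R(t)$. By (A.1), $\Delta_t\prec w$, and so $\operatorname{Var}^*L_2\prec w^2=O(m^{-3/2})$. It remains to evaluate $\operatorname{Cov}^*\{Q(V(s)),\Delta_t\}$. We make four replacements, each at a cost of $O_\prec(\sigma^{3/2}w)=O_\prec(m^{-3/2})$.

(a) Replace $Q(V(s))$ by $V(s)$. This is permitted because $Q(V(s))-Q(s)-\{V(s)-s\}\prec\sigma^{3/2}$.

(b) Replace $V(s)$ by $V(t)$. The variable $\Delta_t$ is a function of $V(t)$. The regression of the $i$th uniform order statistic on the $j$th is linear, with slope $i/j$ for $i\le j$ and $(m+1-i)/(m+1-j)$ otherwise. Here the slope is $1+O_\prec(\sigma^{1/2})$.

(c) Replace $V(t)$ by $t+\sigma Z$, with $Z$ standard normal and the same truncation. A standardized central uniform order statistic is within $O(m^{-1/2})$ of the normal law in total variation (Reiss 1989, Section 4.2). Adjusting the mean and variance adds $O_\prec(\sigma^{1/2})$ to this distance.

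(d) Replace $R(t+\sigma Z)-R(t)$ by $w\{W(x+Z)-W(x)\}$, where $x=(t-p)/\sigma$. By (A.1) the difference is $O_\prec(\sigma^{1/2}w)$.

The covariance is therefore $\sigma w\int zW(x+z)\phi(z)\,dz+O_\prec(m^{-3/2})$. Integration over $s$ and $t$ gives

$$2\operatorname{Cov}^*(L_1,L_2)=\tau Y(h/\sigma)+O_\prec(m^{-3/2}),$$

which completes the case $B=\infty$.

For finite $B$, put $D_t=Q_n(V(t))-E^*Q_n(V(t))$. There are at most $m$ distinct such variables in the retained range, and they are $O_\prec(\sigma)$ in all $B$ resamples. Apply Hoeffding's inequality after truncation, and take a union bound. The resample averages of $D_t$ and $D_sD_t$ then differ from their expectations by $O_\prec(\sigma B^{-1/2})$ and $O_\prec(\sigma^2B^{-1/2})$, respectively. The bootstrap bias is $O_\prec(\sigma)$. Hence $\hat M$ changes by $O_\prec(\sigma^2B^{-1/2})=O_\prec(m^{-3/2})$, uniformly in $h$. ∎

**Proof of Lemmas 1 and 2.** Let $\nu=-dK$ on $(0,\infty)$, and define

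$$Y_0(c)=\int K_c\,dW=c^{-1}\int\{W(cu)-W(-cu)\}\,\nu(du).$$

Then $\zeta(s)=e^{s/2}Y_0(e^s)$ is continuous and has the stated covariance. The variable $Y(c)$ is the average, against $\phi(z)\,dz$, of the same expression with $W(z+\cdot)$ in place of $W$.

For $\varepsilon>0$ let

$$\Xi=\sup_{x,z}\frac{|W(x+z)-W(x)|}{(1+|x|)^{\varepsilon}(1+|z|)^{1/2+\varepsilon}} .$$

This is finite, by the Borel-Cantelli lemma applied to unit squares, and so has Gaussian tails by Fernique's theorem. Using (2.1) for $c\le1$, we obtain

$$|Y(c)|\le \text{const}\cdot\Xi\,(1+c)^{-1/2+\varepsilon}\quad(c\ge0),\qquad |Y(c)-Y_0(c)|\le\text{const}\cdot\Xi\,c^{-1+\varepsilon}\quad(c\ge1). \tag{A.5}$$

We use two standard Gaussian facts. The first follows from Slepian's inequality. For a continuous Gaussian process with nonnegative covariances, the probability of staying above a boundary on a union of intervals is at least the product of the separate probabilities. We call this the product inequality. If the variance is positive, it shows that any bounded boundary is exceeded throughout a compact interval with positive probability. The second fact is that Gaussian measures are log-concave. The next two paragraphs are routine in persistence theory; compare Dembo and Mukherjee (2015).

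By the product inequality and subadditivity,

$$\theta(\delta)=-\lim T^{-1}\log P(\zeta\ge\delta\text{ on }[0,T])$$

exists and is finite for every real $\delta$. By log-concavity it is convex in $\delta$, and hence continuous. Since $K$ is unimodal, the correlation of $\zeta$ is at least $e^{-s/2}$. For the latter correlation the persistence probability is $\pi^{-1}\arcsin e^{-T/2}$, so Slepian's inequality gives $\theta\le\frac12$.

The correlation is also $O(e^{-s/2})$. On a sufficiently coarse lattice, the correlation matrix of any $j$ values of $\zeta$ thus has eigenvalues in $[3/4,5/4]$. Comparing densities, these values are all nonnegative with probability at most $(5/3)^{j/2}2^{-j}$. Hence $\theta>0$.

We next show that, for $0<\varepsilon<1/6$ and $x\to\infty$,

$$P(Y\ge x^{-1/2}\text{ on }[0,x])\ge x^{-\theta+o(1)}, \tag{A.6}$$

$$P(Y\ge-x^{-1/2+\varepsilon}\text{ on }[0,x])\le x^{-\theta(1-6\varepsilon)+o(1)}. \tag{A.7}$$

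Fix $\delta>0$ and let $J=[x^{3\varepsilon},x^{1-3\varepsilon}]$. By (A.5), $c^{1/2}|Y(c)-Y_0(c)|\le\delta/2$ on $J$, except with probability smaller than any power of $x^{-1}$. Also $c^{1/2}x^{-1/2+\varepsilon}\to0$ uniformly on $J$. Apart from the exceptional event, the event in (A.7) therefore forces $c^{1/2}Y_0(c)\ge-\delta$ on $J$. Letting $\delta\to0$ proves (A.7).

In the same way, $c^{1/2}Y_0(c)\ge\delta$ on $J$ forces $Y\ge x^{-1/2}$ on $J$. The rest of $[0,x]$ is covered by $O(\varepsilon\log x)$ of the intervals $[0,1]$ and $[2^j,2^{j+1}]$. The probability that $Y(c)\ge2(1+c)^{-1/2}$ throughout one of these is positive. By (A.5) and the stationarity of $\zeta$, it is bounded away from zero in $j$. The covariances of $Y$ are nonnegative, so the product inequality applies. Letting $\varepsilon\to0$ and $\delta\to0$ proves (A.6).

By (A.5), $Y(c)\to0$, and by (A.7), $\inf Y<0$ almost surely. The minimum is therefore attained. The densities $K_c*\phi$ have distinct variances, so $\operatorname{Var}\{Y(c)-Y(c')\}>0$ for $c\ne c'$. A continuous Gaussian process with this property almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6).

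The event in (A.6) implies $C>x$. Conversely, $C>x$ implies the event in (A.7) unless $\sup_{c\ge x}|Y(c)|>x^{-1/2+\varepsilon}$, which has negligible probability by (A.5). This gives the tail of $C$.

The event $\Lambda\le d$ implies the event in (A.7) with $x=d^{-2}$. It is implied by the event in (A.6) with $x=d^{-2-\varepsilon}$, together with $Y\ge-d$ on $[x,\infty)$. The last event has probability tending to one, so the product inequality gives $P(\Lambda\le d)=d^{2\theta+o(1)}$. This distribution function is positive and log-concave on $(0,\infty)$, and hence continuous. It is less than one because $\Lambda\ge-Y(0)$. ∎

**Proof of Theorem 2.** Put

$$r=m/n,\qquad \rho=m^{-1/6}+r^{1/2},\qquad \Psi(h)=\kappa^2h^4-\psi h/m .$$

We first localize $\hat h_m$, under either (S) or (D). By (A.5), $\tau Y(h/\sigma)\prec r^{1/2}m^{-4/3}$ whenever $h$ is at least a constant multiple of $m^{-1/3}$. Theorem 1 then gives $\hat M(m^{-1/3})-\sigma^2\prec m^{-4/3}$.

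For $h\ge n^\varepsilon m^{-1/3}$, it gives $\hat M(h)-\sigma^2\ge\text{const}\cdot n^\varepsilon m^{-4/3}$ w.o.p. Under (S) this holds because $\kappa^2h^4$ dominates, and under (D) because $\psi<0$. Thus $\hat h_m\prec m^{-1/3}$.

By a diagonal argument we may choose $H=n^{o(1)}m^{-1/3}$, with $Hm^{1/3}\to\infty$, such that $\hat h_m\le H$ w.o.p. On $[0,H]$, Theorem 1 reads

$$\hat M(h)-\sigma^2=\Psi(h)+\tau Y(h/\sigma)+O_\prec(\rho m^{-4/3}). \tag{A.8}$$

Now assume (S). The minimizer of $\Psi$ is $h_0=r^{-1/3}h_{opt}$, so that $\hat h/h_{opt}=\hat h_m/h_0$. For $x\ge0$,

$$\Psi(xh_0)=\tfrac13\Gamma m^{-4/3}(x^4-4x)\ge\Gamma m^{-4/3}\{(x-1)^2-1\}.$$

For $\sigma\le h_1\le h_0$, let $M_1$ and $M_2$ be the minima of $\hat M-\sigma^2$ on $[0,h_1]$ and $[h_1,H]$. On the first interval $\Psi=O(h_1/m)$. Beyond it, $Y(h/\sigma)\prec(\sigma/h_1)^{1/2}$. Hence

$$M_1=-\tau\Lambda+O_\prec(e),\qquad M_2=-\Gamma m^{-4/3}+O_\prec(e), \tag{A.9}$$

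where $e=h_1/m+\tau(\sigma/h_1)^{1/2}+\rho m^{-4/3}$.

If $M_1\le M_2$, then $\hat h_m\le h_1$. If $M_1>M_2$, comparison of $\hat M(\hat h_m)$ with $\hat M(h_0)$ gives $(\hat h_m/h_0-1)^2\prec em^{4/3}$. Suppose that $em^{4/3}$ is bounded by a negative power of $n$. Then $\hat h_m\ge h_0/2$ w.o.p. on this event, and repeating the comparison gives

$$\hat h/h_{opt}-1\prec\rho^{1/2}\quad\text{on }\{M_1>M_2\}. \tag{A.10}$$

Take $h_1=m^{-5/12}$. Since $r^{1/2}m^{-4/3}=O(\tau m^{-1/12})$, we have $e=O\{m^{-1/24}(\tau+m^{-4/3})\}$. Put $d_n=\Gamma m^{-4/3}/\tau$, which tends to $d$. Then

$$(M_1-M_2)/\tau=d_n-\Lambda+O_\prec\{m^{-1/24}(1+d_n)\}.$$

By Lemma 1, $P(M_1>M_2)\to P(\Lambda<d)$. When $\lambda<\infty$, (A.10) shows that $\hat h/h_{opt}\to1$ on this event. On its complement, $\hat h/h_{opt}\le h_1/h_0\to0$.

When $\lambda=\infty$ the complement has probability tending to one, and (A.8) gives $Y(\hat h_m/\sigma)=-\Lambda+o_p(1)$. The minimum of $Y$ is unique and negative, and $Y$ vanishes at infinity. Hence $\hat h_m/\sigma-C\to0$ in probability. ∎

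**Proof of Corollary 1.** Part (i) follows by taking subsequences along which $m/n^{6/7}$ converges in $[0,\infty]$. Part (ii) is immediate.

When $m=n$, under either (S) or (D), (A.8) becomes

$$\{\hat M(\sigma c)-\sigma^2\}/\tau=Y(c)+O_\prec(n^{-1/12}),\qquad 0\le c\le H/\sigma. \tag{A.11}$$

For (iii), the localization to $[0,H]$ is unchanged. Put $x=h_-/\sigma$. By (A.5) and (A.11),

$$x^{1/2}\{\hat M(h_-c)-\sigma^2\}/\tau=x^{1/2}Y_0(xc)+o_p(1)$$

uniformly for $1\le c\le H/h_-$. The process $x^{1/2}Y_0(x\,\cdot)$ has the law of $Y_0$. It vanishes at infinity and, since $\theta>0$, is almost surely negative somewhere on $[1,\infty)$. The minimizing $c$ is therefore bounded in probability. ∎

**Proof of Theorem 3.** Put $\hat c=\hat h/\sigma$ and $x=n^{\beta-1/2}/\sigma$. Then $n^{-1/12}$ is smaller than $x^{-1/2}$ by a power of $n$.

If $\hat c>x$, then $Y(\hat c)\prec x^{-1/2}$, and (A.11) implies the event in (A.7) w.o.p. Conversely, on the event in (A.6), the left side of (A.11) exceeds $x^{-1/2}/2$ on $[0,x]$ w.o.p. At $c=n^{1/6}$ it is $O_\prec(n^{-1/12})$, so $\hat c>x$. This proves the first assertion.

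Write $g(h)=KQ_p(h)-SQ_p$ and $N(c)=\int K(u)W(cu)\,du$. By (A.1), for $h\le H$,

$$g(h)=\kappa h^2+wN(h/\sigma)+O_\prec(n^{-5/6}). \tag{A.12}$$

Hence $g(\hat h)\prec n^{-3/4}(1+\hat c)^{1/2}$. Apply the first assertion on a fine grid of values of $\beta$, and use $\hat c\prec n^{1/6}$ and $\theta\le\frac12$. This gives

$$E|g(\hat h)|^j\le n^{-2j/3-\theta/6+o(1)},\qquad j=1,2. \tag{A.13}$$

For the lower bound suppose that $\kappa\ge0$; otherwise change the signs of $g$ and $N$. The process $N$ depends only on the even part of $W$, and $Y$ only on its odd part. They are therefore independent. Also $e^{-s/2}N(e^s)$ is stationary, with nonnegative covariances.

Take $x=n^{1/6-\varepsilon}$. By the product inequality, the event that $N(c)\ge c^{1/2}$ on $[x,H/\sigma]$ has probability at least $n^{-\text{const}\cdot\varepsilon}$. On its intersection with the event in (A.6) we have, w.o.p., $x<\hat c\le H/\sigma$. There (A.12) gives $g(\hat h)\ge wx^{1/2}/2$. Thus

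$$Eg(\hat h)^2\ge n^{-4/3-\theta/6-\text{const}\cdot\varepsilon}$$

for large $n$, and $\varepsilon$ is arbitrary. ∎

**Proof of Lemma 3.** Change $F$ outside a neighbourhood of zero so that it has finite Fisher information for location and a finite fourth moment. Under the quantile coupling, the order statistics in question are unchanged w.o.p.

The expectation of a bounded location-invariant statistic $g$ is unaffected by a shift of $F$. Differentiating with respect to the shift gives the classical identity

$$E\Big\{g\sum_i(f'/f)(X_i)\Big\}=0. \tag{A.14}$$

Censor the observations at $x_\pm=Q(p\pm2b)$. The conditional expectation of $-(f'/f)(X_i)$ given the censored sample is $\chi(X_i)$, where

$$\chi(x)=\begin{cases}-f(x_-)/F(x_-),&x\le x_-,\\ -f'(x)/f(x),&x_-<x<x_+,\\ f(x_+)/\{1-F(x_+)\},&x\ge x_+.\end{cases}$$

The order statistics entering $g$ lie in $(x_-,x_+)$ w.o.p. This event, and the value of $g$ on it, are determined by the censored sample and the independent variables. Thus (A.14) gives $E\{g\sum\chi(X_i)\}=O(n^{-k})$ for every $k$.

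The function $pq\chi(x)-\{p-I(x\le0)\}$ has mean zero and is bounded. It is $O(b)$ outside $(x_-,x_+)$, so its variance is $O(b)$. Bernstein's inequality and (A.3) give

$$SQ_p-pq\,n^{-1}\sum_i\chi(X_i)\prec(b/n)^{1/2}.$$

Multiplying by $g$ and taking expectations proves the lemma. ∎

**Proof of Theorem 4.** With $g(h)=KQ_p(h)-SQ_p$ as before,

$$MSE\{KQ_p(\hat h)\}-MSE(SQ_p)=Eg(\hat h)^2+2E\{g(\hat h)SQ_p\}. \tag{A.15}$$

We first check that Lemma 3 applies. With overwhelming probability, $\hat h_m$ is the smallest minimizer on $[0,H]$, and $\sup_{0<t<1}|V(t)-t|\le\sigma\log n$ in all $B$ resamples. The second event depends only on the resampled ranks. On it, because $K$ has compact support, the restriction of $\hat M$ to $[0,H]$ involves only differences of order statistics with $|i/n-p|=O(H)$. After truncation, $g(\hat h)$ therefore agrees w.o.p. with a statistic to which Lemma 3 applies, with

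$$(b/n)^{1/2}=n^{-2/3+o(1)}r^{-1/6}.$$

If $a=1$, Lemma 3 and (A.13) bound the modulus of (A.15) by $n^{-4/3-\theta/6+o(1)}$, as required.

Let $a<1$. Unimodality gives $\int|K_h-K_{h'}|\le2(1-h'/h)$ for $h'<h$. By (A.2) and the symmetry of $K$,

$$g(h)\prec h^2+(h/n)^{1/2}+n^{-1},\qquad g(h)-g(h_{opt})\prec n^{-2/3}|h/h_{opt}-1|, \tag{A.16}$$

the second bound holding for $\frac12\le h/h_{opt}\le2$.

For an event $\mathcal A$, put $g_0=g(h_{opt})I(\mathcal A)$ and $g_1=g(\hat h)-g_0$. Both are $O_\prec(n^{-2/3})$. We shall choose $\mathcal A$, determined by $\hat M$ on $[0,H]$, so that

$$E|g_1|\le n^{-2/3-\varepsilon}r^{1/6}\quad\text{for some }\varepsilon>0. \tag{A.17}$$

Lemma 3 then gives $MSE\{KQ_p(\hat h)\}=MSE(SQ_p+g_0)+o(n^{-4/3})$.

*The case $2/3<a<6/7$.* Let $\mathcal A$ be the whole sample space, and take $h_1=m^{-5/12}$. Here $d_n$ grows like a power of $n$ and $\Lambda\prec1$, so $M_1>M_2$ w.o.p. By (A.10) and (A.16),

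$$g_1\prec n^{-2/3}(m^{-1/12}+r^{1/4}).$$

This implies (A.17), because $m^{-1/12}r^{-1/6}$ is of order $n^{1/6-a/4}$. Now $SQ_p+g_0=KQ_p(h_{opt})$. The calculation (A.4), at sample size $n$, gives its mean square error as $pq/n-\Gamma n^{-4/3}+o(n^{-4/3})$. The same calculation gives $MSE(SQ_p)=pq/n+O(n^{-3/2})$.

*The case $6/7<a<1$.* Now $\rho=O(r^{1/2})$, and $d_n$ decreases like a power of $n$. Take $h_1=r^{2/5}h_0$, so that $e=O(r^{3/10}m^{-4/3})$ in (A.9). Let

$$\mathcal A=\{M_1>-\Gamma m^{-4/3}\}.$$

Unless $|\Lambda/d_n-1|\le r^{1/4}$, both $\mathcal A$ and $\{M_1>M_2\}$ coincide w.o.p. with $\{\Lambda<d_n\}$.

Write $\Pi(d)=P(\Lambda\le d)$. By the concavity of $\log\Pi$ and Lemma 2, the exceptional event has probability at most

$$\log\frac{\Pi\{d_n(1+r^{1/4})\}}{\Pi\{d_n(1-r^{1/4})\}}\le8r^{1/4}\log\frac1{\Pi(d_n/2)}=O(r^{1/4}\log n).$$

If both $\mathcal A$ and $\{M_1>M_2\}$ occur, (A.10) and (A.16) give $g_1\prec n^{-2/3}r^{1/4}$. If neither occurs, then $\hat h\le r^{2/5}h_{opt}$, and (A.16) gives $g_1\prec n^{-2/3}r^{1/5}$. Thus $E|g_1|\le n^{-2/3+o(1)}r^{1/5}$, which implies (A.17).

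Finally, $h_1+\sigma\log n=O(n^{-1/3})$. Lemma 3 therefore applies to $g_0$ with $b$ of order $n^{-1/3}$, and gives

$$|MSE(SQ_p+g_0)-MSE(SQ_p)|\le n^{-4/3+o(1)}\,\Pi(2d_n)+O(n^{-2}).$$

By Lemma 2 this is $o(n^{-4/3})$. ∎

**Proof of Theorem 5.** For the double exponential distribution, the sum in (A.14) is a constant multiple of $n\{\frac12-F_n(0)\}$. The statistic $g(\hat h)$ is location invariant, and truncating it at $\pm1$ has negligible effect. By (A.14), (A.3) and (A.13),

$$|E\{g(\hat h)SQ_{0.5}\}|\le n^{-3/4+o(1)}E|g(\hat h)|+O(n^{-2})\le n^{-17/12-\theta/6+o(1)}.$$

The first term on the right of (A.15) therefore dominates, and Theorem 3 gives its order. ∎
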